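\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setcitestyle{aysep={}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bbet}{\boldsymbol{\beta}}
\newcommand{\hbbet}{\hat{\boldsymbol{\beta}}}
\newcommand{\tbbet}{\tilde{\boldsymbol{\beta}}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{\textbf{A Short Proof of the Consistency of\\ Split Regularized Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the prediction bound of Christidis, Lakshmanan,
Smucler and Zamar for split regularized regression, with the same assumptions,
constants and probability. The noise is moved out of the loss and into the
$\ell_1$ penalty, where it changes each weight to a number between zero and
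twice its value. The objective function is then the prediction error plus
non-negative terms, and the theorem follows by evaluating it at the true
coefficients. The same representation shows that, under one more condition on
the tuning constants, the bound holds for every coordinate-wise minimizer.
Other penalties and the logistic loss are discussed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider observations $(\by,\bX)$ from the linear model
\begin{equation}\label{eq:model}
\by=\bX\bbet_0+\beps,\qquad \beps\sim N(\mathbf{0},\sigma^2\mathbf{I}_n),
\qquad \frac1n\sum_{i=1}^n x_{i,j}^2=1,\quad 1\le j\le p,
\end{equation}
where the design $\bX\in\mathbb{R}^{n\times p}$ is fixed,
$\bbet_0\in\mathbb{R}^p$ is unknown and $\sigma>0$. Nothing is assumed about
the correlations among the predictors, and $p$ may exceed $n$.

\citet{SplitReg} propose to predict with the average of $G$ elastic net models,
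fitted jointly under a penalty that discourages them from sharing variables.
Their main theorem bounds the prediction error of this procedure, called
SplitReg. The only proof we know of is the original one. It recasts the problem
as a multivariate regression and derives a basic inequality with a noise term
in trace form. That term is bounded through the $\ell_1$ estimation error,
which is split by the triangle inequality and partly cancelled against the
penalty. The triangle and Cauchy--Schwarz inequalities then transfer the result
to the averaged model. \citet{SplitLogistic} establish consistency for the
logistic version of the method.

The original proof follows the classical argument for the ``slow rate'' of the
Lasso. Short accounts of that argument are given by
\citet[Corollary 6.1]{BvdG}, \citet[Theorem 2.15]{RH} and
\citet[Section 3]{LYG}. In these too, the noise is evaluated at the estimator,
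so that the norm of the estimator enters the upper bound and has to be removed.
General versions are available for composite norm penalties \citep{LYG} and for
positively homogeneous penalties \citep{ZL}. The SplitReg penalty has quadratic
and non-convex terms and belongs to neither class.

This suggests the following question: \emph{can the bound be read directly from
the objective function, without deriving and then processing an inequality for
the estimator?} We show that it can, once the noise is regarded as part of the
$\ell_1$ penalty. Related ideas have been used for other purposes.
\citet{Bellec} obtains lower bounds from the difference between the noise term
and the penalty, and \citet{vdG} analyzes the Lasso by comparing it with its
noiseless counterpart. We also use the familiar fact that the squared error of
an average is at most the average squared error; see \citet{KV} for its role in
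ensembles.

Section \ref{sec:method} recalls the estimator. Section \ref{sec:cons} states
the theorem, explains the proof and treats coordinate-wise minimizers. Section
\ref{sec:disc} compares the proof with the earlier ones and mentions two
extensions. The complete proofs are in Appendix A.

\section{Split Regularized Regression (SplitReg)}\label{sec:method}

Fix an integer $G\ge1$ and constants $\alpha\in(0,1]$ and
$\lambda_s,\lambda_d\ge0$. A SplitReg solution
$\hbbet=(\hbbet^1,\dots,\hbbet^G)$ is a global minimizer, over
$\bbet=(\bbet^1,\dots,\bbet^G)$ with $\bbet^g\in\mathbb{R}^p$, of
\begin{equation}\label{eq:obj}
O(\bbet)=\sum_{g=1}^G\Big\{\frac1{2n}\Vert\by-\bX\bbet^g\Vert_2^2
+\alpha\lambda_s\Vert\bbet^g\Vert_1+R_g(\bbet)\Big\},
\end{equation}
where $R_g$ collects the ridge and diversity penalties,
\[
R_g(\bbet)=\frac{\lambda_s(1-\alpha)}2\Vert\bbet^g\Vert_2^2
+\frac{\lambda_d}2\sum_{h\ne g}\sum_{j=1}^p|\beta_j^g||\beta_j^h|\ \ge\ 0 .
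\]
This is objective (2) of \citet{SplitReg} with its penalties written out.
Predictions are made with $\hbbet_*=(1/G)\sum_{g}\hbbet^g$. The prediction
error of a vector $\bb\in\mathbb{R}^p$ is
\[
L(\bb)=\frac1{2n}\Vert\bX\bb-\bX\bbet_0\Vert_2^2,
\]
a convex function that vanishes at $\bbet_0$.

\section{The consistency result}\label{sec:cons}

The following is Theorem 1 of \citet{SplitReg}.

\begin{theorem}\label{theo:cons}
In model \eqref{eq:model}, let $t>0$ and suppose that
$\alpha\lambda_s\ge\sigma\sqrt{(t^2+2\log p)/n}$. On an event of probability at
least $1-2\exp(-t^2/2)$, every SplitReg solution satisfies
\begin{equation}\label{eq:bound}
L(\hbbet_*)\le 2\alpha\lambda_s\Vert\bbet_0\Vert_1
+\frac{\lambda_s(1-\alpha)}2\Vert\bbet_0\Vert_2^2
+\frac{\lambda_d(G-1)}2\Vert\bbet_0\Vert_2^2 .
\end{equation}
\end{theorem}

The reason is as follows. Put $\bz=\bX'\beps/n$. Up to a constant, the least
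squares loss is $L(\bb)-\bz'\bb$. Its linear term merges with the $\ell_1$
penalty into
\begin{equation}\label{eq:T}
T(\bb)=\alpha\lambda_s\Vert\bb\Vert_1-\bz'\bb
=\sum_{j=1}^p\big(\alpha\lambda_s-z_j\operatorname{sign}(b_j)\big)|b_j| .
\end{equation}
Thus SplitReg on noisy data is SplitReg on noiseless data with perturbed
$\ell_1$ weights, and with high probability all these weights lie in
$[0,2\alpha\lambda_s]$. In a noiseless problem with non-negative penalties, the
loss at a minimizer is at most the penalty at the true coefficients. The right
side of \eqref{eq:bound} is exactly that penalty, per model, when the weights
take their largest value $2\alpha\lambda_s$.

\subsection{The case of coordinate-wise minimizers}

Call $\tbbet$ a coordinate-wise minimizer if $O$ cannot be decreased by changing
a single entry $\tilde\beta_j^g$. These are the points sought by the algorithm
of \citet{SplitReg}, who leave the statistical analysis of its output open.
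Applying \eqref{eq:T} to one model at a time gives the next result, which is
not needed for Theorem \ref{theo:cons}.

\begin{prop}\label{prop:coord}
In model \eqref{eq:model}, let $t>0$ and suppose that
\begin{equation}\label{eq:margin}
\alpha\lambda_s\ge\sigma\sqrt{(t^2+2\log p)/n}
+\lambda_d(G-1)\Vert\bbet_0\Vert_\infty .
\end{equation}
On an event of probability at least $1-2\exp(-t^2/2)$, the average
$\tbbet_*=(1/G)\sum_g\tbbet^g$ of every coordinate-wise minimizer of
\eqref{eq:obj} satisfies
\begin{equation}\label{eq:coord}
L(\tbbet_*)\le 2\alpha\lambda_s\Vert\bbet_0\Vert_1
+\frac{\lambda_s(1-\alpha)}2\Vert\bbet_0\Vert_2^2 .
\end{equation}
\end{prop}

The extra term in \eqref{eq:margin} is negligible at the rates considered by
\citet{SplitReg}. Keep $G$, $\alpha$ and $\sigma$ fixed, and let $p\to\infty$
with $r_n=\sqrt{\log(p)/n}\to0$. Take $\alpha\lambda_s=C\sigma r_n$ with
$C>\sqrt2$ and $\lambda_d$ of order $r_n^2$, and suppose that
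$\Vert\bbet_0\Vert_1$ and $\Vert\bbet_0\Vert_2^2$ are $o(1/r_n)$. The extra
term is then $o(r_n)$, so \eqref{eq:margin} holds for large $n$ with
$t^2=\delta\log p$, for any fixed $0<\delta<C^2-2$. Hence $L(\tbbet_*)\to0$ in
probability, uniformly over the coordinate-wise minimizers. \citet{LW} give
guarantees for all stationary points of other non-convex problems under
restricted strong convexity. No such condition is needed here.

\section{Discussion}\label{sec:disc}

We have proved Theorem \ref{theo:cons} by rewriting the objective function once
and evaluating it at two points. The Gaussian union bound, the convexity of $L$
and the comparison with $\bbet_0$ are shared with the original proof. For $G=1$
and $\alpha=1$ the argument is a rearrangement of the classical one for the
Lasso.

The simplification comes from dealing with the noise before using optimality.
The steps that bound the noise term at the estimator, split the estimation
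error and cancel $\Vert\hbbet\Vert_1$ are together replaced by the scalar
inequality $0\le\alpha\lambda_s\pm z_j\le2\alpha\lambda_s$. No norm of the
estimator or of the estimation error has to be tracked, and the multivariate
reformulation is not needed.

The proof uses little of the model. First, the $R_g$ may be arbitrary
non-negative functions. The last two terms of \eqref{eq:bound} are then
replaced by $(1/G)\sum_gR_g(\bbet_0,\dots,\bbet_0)$. Second, the loss only has
to equal $L(\bb)-\bz'\bb$ plus a constant, with $L$ convex and $L(\bbet_0)=0$.
In a logistic model without intercept, the average negative log-likelihood has
this form, with $L$ the average Kullback--Leibler divergence and
$\bz=\bX'(\by-\mathrm{E}\by)/n$. Hoeffding's inequality gives the tail bound
\eqref{eq:tail} below with $\sigma=1/2$, so Theorem \ref{theo:cons} holds for
that loss as well. As in the original theorem, the tuning constants must
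satisfy the stated inequalities, and we make no claim about their choice by
cross-validation.

\begin{thebibliography}{99}

\bibitem[Bellec(2018)]{Bellec}
Bellec, P.~C. (2018). The noise barrier and the large signal bias of the Lasso
and other convex estimators. arXiv:1804.01230.

\bibitem[B\"uhlmann and van de Geer(2011)]{BvdG}
B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for
High-Dimensional Data}. Springer.

\bibitem[Christidis et~al.(2020)]{SplitReg}
Christidis, A.-A., Lakshmanan, L., Smucler, E. and Zamar, R. (2020). Split
regularized regression. \emph{Technometrics}, 62, 330--338. arXiv:1712.03561.

\bibitem[Christidis et~al.(2021)]{SplitLogistic}
Christidis, A.-A., Van Aelst, S. and Zamar, R. (2021). Data-driven logistic
regression ensembles with applications in genomics. arXiv:2102.08591.

\bibitem[Krogh and Vedelsby(1995)]{KV}
Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation,
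and active learning. \emph{Advances in Neural Information Processing Systems},
7, 231--238.

\bibitem[Lederer et~al.(2016)]{LYG}
Lederer, J., Yu, L. and Gaynanova, I. (2016). Oracle inequalities for
high-dimensional prediction. arXiv:1608.00624.

\bibitem[Loh and Wainwright(2015)]{LW}
Loh, P.-L. and Wainwright, M.~J. (2015). Regularized M-estimators with
nonconvexity: statistical and algorithmic theory for local optima.
\emph{Journal of Machine Learning Research}, 16, 559--616.

\bibitem[Rigollet and H\"utter(2023)]{RH}
Rigollet, P. and H\"utter, J.-C. (2023). High-dimensional statistics.
arXiv:2310.19244.

\bibitem[Tseng(2001)]{Tseng}
Tseng, P. (2001). Convergence of a block coordinate descent method for
nondifferentiable minimization. \emph{Journal of Optimization Theory and
Applications}, 109, 475--494.

\bibitem[van de Geer(2018)]{vdG}
van de Geer, S. (2018). On tight bounds for the Lasso. \emph{Journal of Machine
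Learning Research}, 19, 1--48.

\bibitem[Zhuang and Lederer(2017)]{ZL}
Zhuang, R. and Lederer, J. (2017). Maximum regularized likelihood estimators: a
general prediction theory and applications. arXiv:1710.02950.

\end{thebibliography}

\section*{Appendix A: Proofs}

\begin{proof}[Proof of Theorem \ref{theo:cons}]
Each coordinate of $\bz=\bX'\beps/n$ is $N(0,\sigma^2/n)$. So, with
$\tau=\sigma\sqrt{(t^2+2\log p)/n}$,
\begin{equation}\label{eq:tail}
P\Big(\max_j|z_j|>\tau\Big)\le 2p\,e^{-n\tau^2/(2\sigma^2)}=2e^{-t^2/2}.
\end{equation}
Outside this event $|z_j|\le\alpha\lambda_s$ for all $j$, so the weights of $T$
in \eqref{eq:T} lie in $[0,2\alpha\lambda_s]$.

Since $\by-\bX\bb=\beps-\bX(\bb-\bbet_0)$, we have
$\Vert\by-\bX\bb\Vert_2^2/(2n)=L(\bb)-\bz'\bb+c$, where
$c=\Vert\beps\Vert_2^2/(2n)+\bz'\bbet_0$ does not depend on $\bb$. Hence
$\hbbet$ minimizes
\[
Q(\bbet)=\frac{O(\bbet)}G-c
=\frac1G\sum_{g=1}^G\big\{L(\bbet^g)+T(\bbet^g)+R_g(\bbet)\big\}.
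\]
As $L$ is convex and $T$ and the $R_g$ are non-negative,
\[
L(\hbbet_*)\le Q(\hbbet)\le Q(\bbet_0,\dots,\bbet_0)
\le 2\alpha\lambda_s\Vert\bbet_0\Vert_1
+\frac{\lambda_s(1-\alpha)+\lambda_d(G-1)}2\Vert\bbet_0\Vert_2^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coord}]
Let $\kappa=\lambda_d(G-1)\Vert\bbet_0\Vert_\infty$ and let $B$ be the right
side of \eqref{eq:coord}. Outside the event in \eqref{eq:tail}, condition
\eqref{eq:margin} places the weights of $T$ in $[\kappa,2\alpha\lambda_s]$.

Fix $g$ and hold the other models at $\tbbet^h$, $h\ne g$. Each pair of models
occurs twice in \eqref{eq:obj}. So, as a function of model $g$ and up to a
constant, $O$ equals
\[
F_g(\bb)=L(\bb)+T(\bb)+\frac{\lambda_s(1-\alpha)}2\Vert\bb\Vert_2^2
+\lambda_d\sum_{h\ne g}\sum_{j=1}^p|\tilde\beta_j^h||b_j| .
\]
We first check, by a standard argument \citep{Tseng}, that $\tbbet^g$ minimizes
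$F_g$. This function is a differentiable convex function plus a weighted
$\ell_1$ norm. Its one-sided derivative in a direction $\mathbf{v}$ is
therefore the sum of its one-sided derivatives in the coordinate directions
$v_j\mathbf{e}_j$. At $\tbbet^g$ these are all non-negative, and the claim
follows by convexity. Consequently
\[
L(\tbbet^g)+\kappa\Vert\tbbet^g\Vert_1\le F_g(\tbbet^g)\le F_g(\bbet_0)
\le B+\lambda_d\Vert\bbet_0\Vert_\infty\sum_{h\ne g}\Vert\tbbet^h\Vert_1 .
\]
When we sum over $g$, the term $\kappa\sum_g\Vert\tbbet^g\Vert_1$ appears on
both sides and cancels. By the convexity of $L$,
$L(\tbbet_*)\le(1/G)\sum_gL(\tbbet^g)\le B$.
\end{proof}

\end{document}
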